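\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\T}{\intercal}

\begin{document}
\title[On the expectation of hierarchical matrix products]{On the expectation of hierarchical matrix products: lognormal diffusion at subpolynomial cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical matrix arithmetic yields the second moments of solutions which
depend linearly on rough random data. For a random diffusion coefficient, the
dependence is nonlinear, and the available cost bounds for fields of finite
smoothness grow like a power of the inverse accuracy. In this article, we give
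a deterministic algorithm whose cost grows more slowly than every power. We
consider the Dirichlet problem on the unit cube in dimension $d\le3$ with a
lognormal coefficient. The underlying Gaussian field is stationary, with an
asymptotically smooth covariance and a spectral density of order
$|\omega|^{-d-2\alpha}$ for some $\alpha>0$. This includes Mat\'ern fields of
every smoothness. If the load and the density of a linear output functional
are piecewise constant on a dyadic grid, then any fixed moment of the output
can be computed to accuracy $\varepsilon$ with
$\exp(C\log(1/\varepsilon)^\gamma)$ operations in exact arithmetic, where
$\gamma<1$. The spatial discretization is included in this count. The main tool
is an algorithm for the expectation of long products of $\mathcal H^2$-matrices
and local random factors. The result is asymptotic, and its constants are far
too large for practical use.
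\end{abstract}
\maketitle

\section{Introduction}
Hierarchical matrices were introduced in \cite{Hack} in order to store and to
multiply the dense matrices of non-local operators at almost linear cost. An
important use of their product is the second moment analysis of partial
differential equations with random data, see \cite{DHP15,DHP17}. D\"olz,
Harbrecht and Multerer \cite{DHM} reorganized this product such that all
contributions to a block are first collected exactly and then approximated
only once. The appeal of these techniques is that they are insensitive to the
roughness of the data. However, they require a solution which depends linearly
on the data.

The standard problem without this property is
\begin{equation}\label{eq:pde}
-\operatorname{div}(e^{g}\nabla u)=f\ \text{ in }\Omega=(0,1)^d,\qquad
u=0\ \text{ on }\partial\Omega,\qquad q=\int_\Omega f^\star u ,
\end{equation}
where $g$ is a Gaussian random field and the moments of $q$ are sought. It has
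been treated by multilevel Monte Carlo methods \cite{CST}, by quasi-Monte Carlo
methods \cite{GKN,HS}, and by sparse polynomial approximation \cite{BCDM}. For
fields of finite smoothness, the resulting cost bounds are powers of
$1/\varepsilon$, with exponents that deteriorate as the field becomes rougher.
Expected solution operators for uniformly elliptic rough coefficients are
compressed in \cite{FP}, again with algebraic rates. Closest in spirit to second
moment analysis are the recursive moment equations of \cite{BN,BNK}. They involve
correlation tensors of growing order, and they rest on a Taylor expansion in $g$
which diverges in general.

In the present article, we show that no power of $1/\varepsilon$ is necessary.
Let $d\le3$, and let $f$ and $f^\star$ be piecewise constant on a dyadic grid.
Let $g$ be stationary with an asymptotically smooth covariance and a spectral
density of order $|\omega|^{-d-2\alpha}$, $0<\alpha\le1/2$. For fixed $r$ and every
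\begin{equation}\label{eq:gamma}
\gamma>\max\Big\{\frac{d}{d+2\alpha},\ \theta\Big\},\qquad
\theta:=1-\frac1{(2d+1)(d+2)},
\end{equation}
we compute $\E[q^r]$ to accuracy $\varepsilon$ with
$\exp(C\log(1/\varepsilon)^\gamma)$ operations, see Theorem~\ref{thm:main}.
For $\gamma<1$, this is $\varepsilon^{-o(1)}$. The variance need not be small.
Like the correlation length, it only enters the constant $C$. In particular,
the moments are asymptotically cheaper than one sample on a uniform mesh of
width $\varepsilon^{c}$, whatever $c>0$ is.

A preconditioned iteration expresses $q$ by products of
$m\approx\log(1/\varepsilon)$ hierarchical matrices and random stiffness
matrices. We average these products directly. As in \cite{DHM}, nothing is
truncated during the recursion. Each term of a product involves only $m$ points,
so the domain can be cut where this term has few points. We sum over all such
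dissections in time subexponential in $m$. Cuts of this kind go back to Arora
\cite{Arora}. They were used for exact counting by Zbarsky \cite{Zb} and Nederlof
\cite{Ned}, in graphs with short-range interactions. Here, both the
preconditioner and the covariance couple all points on all scales. We encode
the products by the supersymmetric representation of a resolvent, see
\cite{BIS}. Its role resembles that of determinants in \cite{BCKN}.

The second difficulty is that $e^g$ has no deterministic bounds. We separate
large from small fluctuations, an idea familiar from constructive field theory
\cite{Riv}, and list $\varepsilon^{-o(1)}$ reference coefficients. Except on an
event of negligible probability, one of them is comparable to $e^g$. For each, we
augment the BPX preconditioner \cite{BPX} by a coarse space, as is customary for
high contrast, cf.\ \cite{GE}. A weighted Hardy inequality shows that a coarse
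space of dimension $m^{1-c}$ suffices.

The article is organized as follows. Section~\ref{sec:pre} fixes the
assumptions and the matrix format. Section~\ref{sec:prod} contains the exact
algorithm for expected products. In Section~\ref{sec:approx}, problem
\eqref{eq:pde} is reduced to this algorithm. The cost is estimated in
Section~\ref{sec:cost}, which ends with the main theorem.
Section~\ref{sec:ex} treats Mat\'ern fields, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We work in exact arithmetic. An arithmetic operation, a comparison, and an
evaluation of an elementary function or of the covariance function each count
as one operation. Distances and balls $B(x,\varrho)$ refer to the maximum norm.

\begin{assumption}\label{ass:field}
It holds $d\le3$, and $f,f^\star$ are piecewise constant on a fixed dyadic grid.
The field $g$ is centered, stationary and Gaussian on $\mathbb R^d$, with
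covariance $\kappa(x)=\int e^{i\omega\cdot x}\hat\kappa(\omega)\,d\omega$.
There are $c_0>0$ and $0<\alpha\le1/2$ such that, for all multi-indices $\mathbf k$
and all $x\neq0$,
\begin{equation}\label{eq:cov}
|\partial^{\mathbf k}\kappa(x)|\le c_0^{1+|\mathbf k|}\,|\mathbf k|!\,|x|^{-|\mathbf k|},
\qquad 0\le\hat\kappa(\omega)\le c_0(1+|\omega|)^{-d-2\alpha}.
\end{equation}
\end{assumption}

The second bound gives $\E|g(x)-g(y)|^2\lesssim|x-y|^{2\alpha}$. By the theorems
of Kolmogorov and Fernique, see \cite{Bog}, the norm
$\|g\|_{C^{\alpha/2}(\overline\Omega)}$ thus has Gaussian tails.

Let $h=2^{-p}$, $\I=h\mathbb Z^d\cap[0,1]^d$ and $N=\#\I$. Dyadic cubes are
half-open. A cube $\tau$ of level $\ell$ has the side length $|\tau|=2^{-\ell}$,
and $k\tau$ is its concentric dilate by the factor $k$. A \emph{cluster} is a
dyadic cube which meets $\I$. Each point of $\I$ carries a fixed number of
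components, and matrices are indexed by pairs of a point and a component.

\begin{definition}
A \emph{cluster basis} of rank $k$ consists of matrices $V_\tau$ with $k$
columns, supported on the rows in $\tau$, for all clusters of the levels
$0,\dots,p$. For each child $\tau'$ of $\tau$, there is a transfer matrix with
$V_\tau|_{\tau'}=V_{\tau'}E_{\tau'}$. Clusters of level greater than $p$ inherit
the basis of their ancestor of level $p$. An \emph{$\mathcal H^2$-matrix} of rank
$k$ is a sum
\[
\sum_{\tau,\sigma}V_\tau S_{\tau\sigma}V_\sigma^\T
\]
over pairs of clusters of equal level at most $p$ with $\sigma\subset7\tau$.
We call its terms \emph{blocks} of size $|\tau|$. They are allowed to overlap.
\end{definition}

Let $\mathbf C=[\kappa(x-y)]_{x,y\in\I}$. Interpolate $\kappa(x-y)$ at tensor
Chebyshev nodes on all pairs of non-touching clusters with touching parents, and
keep the exact entries for touching or equal clusters of level $p$. By the
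standard estimate for asymptotically smooth kernels, see
\cite[Chapter~4]{Boerm}, a degree proportional to $k+1$ yields
$\mathcal H^2$-matrices $\mathbf C_k$ of rank $\lesssim(k+1)^d$ with
\begin{equation}\label{eq:interp}
\max_{x,y}|(\mathbf C-\mathbf C_k)_{xy}|\lesssim2^{-k}.
\end{equation}
The difference $\mathbf C_k-\mathbf C_{k-1}$ can be written in the basis of
$\mathbf C_k$.

Finally, we need Gaussian expectations in algebraic form. Let $\K$ be a
commutative $\mathbb C$-algebra. Consider polynomials over $\K$ in variables
$s_a$, each of which is \emph{even} or \emph{odd}. Odd variables anticommute with
each other, and all other pairs commute. Let $\partial_a$ be the left derivative.
For a matrix $G$ which couples only variables of equal parity, set
\[
\Delta_G=\sum_{a,b}G_{ab}\partial_a\partial_b,\qquad
\langle P\rangle_G=(e^{\Delta_G}P)(0).
\]
The operators $\Delta_G$ commute with each other. For a parity preserving
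substitution $s=\Phi\xi$, the chain rule gives
\begin{equation}\label{eq:chain}
\big(e^{\Delta_{\Phi S\Phi^\T}}P\big)(\Phi\xi)=e^{\Delta_S}\big[P(\Phi\xi)\big].
\end{equation}
For even variables, it holds
$\langle e^{i\omega\cdot s}\rangle_{\mathbf C/2}=e^{-\omega^\T\mathbf C\omega/2}$,
degree by degree in $\omega$.

\section{The expectation of $\mathcal H^2$-matrix products}\label{sec:prod}

\subsection{Relation between matrix products and Wick sums}
For symmetric matrices $A,B$ and vectors $\mathbf f,\mathbf f^\star$, consider
the generating function of the products $(BA)^jB$,
\begin{equation}\label{eq:gen}
\hat q(\beta)=\beta\,\mathbf f^{\star\T}(I+\beta BA)^{-1}B\mathbf f.
\end{equation}
The following identity is classical, cf.\ \cite{BIS}.

\begin{lemma}\label{lem:susy}
Let $b,\bar b$ be vectors of even and $\psi,\bar\psi$ vectors of odd variables.
Let $\langle\cdot\rangle$ belong to the operator
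$\sum B_{ij}(\partial_{b_i}\partial_{\bar b_j}+\partial_{\psi_i}\partial_{\bar\psi_j})$,
and set
\[
X=-b^\T A\bar b-\psi^\T A\bar\psi+y\,(\mathbf f^{\star\T}b+\mathbf f^\T\bar b).
\]
Then $\langle e^{\beta X}\rangle=\exp(y^2\beta\hat q(\beta))$ as formal power
series in $\beta$ and $y$.
\end{lemma}
\begin{proof}
The value $\langle\prod_a b_{i_a}\bar b_{j_a}\rangle$ is the permanent of
$[B_{i_aj_c}]_{a,c}$. The value $\langle\prod_a\psi_{i_a}\bar\psi_{j_a}\rangle$ is
the determinant of $[-B_{i_aj_c}]_{a,c}$, in which a permutation has the sign
$(-1)^{\#\text{cycles}}$. Hence, each term of $\langle e^{\beta X}\rangle$
decomposes into closed cycles and into paths from a factor
$\mathbf f^{\star\T}b$ to a factor $\mathbf f^\T\bar b$. The sum of all terms is
the exponential of the sum of the connected ones. Every cycle appears once with
even and once with odd variables, and these two contributions cancel. The paths
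add up to $y^2\beta^2\sum_{j\ge0}(-\beta)^j\mathbf f^{\star\T}(BA)^jB\mathbf f$.
\end{proof}

If $A$, $\mathbf f$ and $\mathbf f^\star$ are assembled from local contributions,
then $X=\sum_xX_x$ and
$X^n/n!=\sum_{|\mu|=n}\prod_xX_x^{\mu_x}/\mu_x!$. We call
$\mu\in\mathbb N_0^\I$ a \emph{configuration}, and regard it as a multiset of
$|\mu|$ points. An average over a Gaussian coefficient amounts to one further
even variable per point. This leads to the following problem, in which $M\ge2$
is a size parameter and $c$ is a fixed constant.

\begin{definition}\label{def:wick}
Let the following data be given.
\begin{enumerate}
\item An algebra $\K$ of dimension at most $M^c$, and $z\in\K$ with $z^{M+1}=0$.
\item Levels $0\le\ell_0\le p$ with $p\le M^c$ and $H:=2^{-\ell_0}\ge M^{-c}$.
\item A matrix
$G=\sum_{t=0}^Mz^{2t}G^{(t)}+US_UU^\T$. Here, $G^{(t)}$ is an
$\mathcal H^2$-matrix of rank at most $c(t+\log M)^d$ with basis $V^{(t)}$. The
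matrix $U$ has $\rho\le M$ columns, which lie in the range of $V^{(0)}_\tau$ when
restricted to a cluster $\tau$ of level $\ell_0$. Each basis vector and each
column of $U$ has a single parity, and only equal parities are coupled.
\item For $x\in\I$ and $0\le n\le M$, polynomials $P_{x,n}$ of even parity and of
degree at most $M^c$ in the variables of the point $x$, with $P_{x,0}\in\{0,1\}$.
\end{enumerate}
We require that a product in $\K$, each $P_{x,n}$, each leaf, transfer or
coupling matrix, and the coefficients of $U$ on a cluster are available in $M^c$
operations. The \emph{Wick sums} of these data are
\[
Z_n=\sum_{|\mu|=n}\Big\langle\prod_{x\in\I}P_{x,\mu_x}\Big\rangle_G,\qquad n\le M.
\]
\end{definition}

\subsection{Dissections}
A \emph{box} $Q$ is a product of half-open intervals, and $|Q|$ is its longest
side length. We start from $Q_0=[-1,2)^d$. Let $J$ be the least integer with
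$2^J>M$.

Given a configuration of at most $M$ points in $Q$, we cut $Q$ across its first
longest side as follows. Let $I_0$ be the leftmost longest dyadic interval in the
middle third of this side, so that $|I_0|>|Q|/12$. For $j<J$, let $I_{j+1}$ be
that one of the two middle quarters of $I_j$ onto which fewer points project,
taking the left one in case of a tie. The cut is made at the midpoint of $I_J$.
By induction, all sides of the resulting boxes $Q$ are at least $|Q|/3$ long.

At most $2^{-j}M$ points project onto $I_j$, and $I_j$ contains the open
$|I_j|/4$-neighbourhood of the cut. Call a configuration in $Q$ \emph{good} if,
for each face of $Q$ and each $j\le J$, at most $2^{-j}M$ of its points are closer
than $4^{-j}|Q|/48$ to the hyperplane of that face. All configurations of at most
$M$ points are good in $Q_0$, and the two parts of a good configuration are good
in the two parts of the box.

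The cut depends on the configuration only through a few counts. We therefore
treat all configurations with equal counts together.

\begin{definition}
A \emph{state} $\st$ consists of a box $Q$, of finitely many \emph{marks} on each
of its sides, and of a number for each cell of the tensor grid formed by the
marks. The set $\mathcal M(\st)$ consists of the configurations in $Q$ with these
numbers of points in the cells. The state is \emph{terminal} if $|Q|<h$ or
$Q\cap\I=\emptyset$.
\end{definition}

The initial states $\st_n$, $n\le M$, have the box $Q_0$, no marks, and the number
$n$. A non-terminal state is \emph{split} as follows. For each of the $2^J$
possible sequences $I_0\supset\dots\supset I_J$, add as marks the endpoints of the
two middle quarters of every $I_j$, $j<J$, and the midpoint of $I_J$. List all ways
to distribute the prescribed numbers among the refined cells such that the above
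rule selects this sequence and cells without points of $\I$ get the number zero.
Cutting at the midpoint of $I_J$ turns each item of the list into a pair of states
$(\st',\st'')$. By construction, we obtain the disjoint union
\begin{equation}\label{eq:split}
\mathcal M(\st)=\dot{\bigcup_{(\st',\st'')}}\big(\mathcal M(\st')+\mathcal M(\st'')\big).
\end{equation}
From now on, states are those obtained from the initial ones by splitting. All
sets $\mathcal M(\st)$ are non-empty, so \eqref{eq:split} shows by induction that
they consist of good configurations.

\subsection{Tables and their recursion}
The \emph{Whitney cubes} of $Q$ are the maximal dyadic cubes $\tau$ with
$7\tau\subset Q$. A point of $Q$ at distance $\varrho>0$ from $\partial Q$ lies in
a Whitney cube of side greater than $\varrho/8$. Thus, for a good configuration,
\begin{equation}\label{eq:whitney}
\text{at most $2d\,2^{-j}M$ points lie in no Whitney cube of side $\ge4^{-j}|Q|/384$},
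\end{equation}
and there is no such point for $j=J$. We \emph{retain} the Whitney cubes of side at
least $4^{-J}|Q|/384$ which meet $\I$.

The \emph{ports} of $Q$ are the columns of $z^tV^{(t)}_\tau$, for all retained
$\tau$ and $t\le M$. We call $t$ their \emph{order}. If $|Q|>H$, we add the columns
of $U|_Q$ as \emph{global ports}. Let $\Phi_Q$ be the matrix of all ports. Let $G_Q$
be the restriction to $Q\times Q$ of the sum of all blocks of size at most $|Q|$ in
$\sum_tz^{2t}G^{(t)}$. The \emph{table} of a state $\st$ with box $Q$ is the polynomial
\begin{equation}\label{eq:table}
T_\st(\xi)=\sum_{\mu\in\mathcal M(\st)}
\Big(e^{\Delta_{G_Q}}\prod_{x\in\I\cap Q}P_{x,\mu_x}\Big)(\Phi_Q\xi).
\end{equation}
For a terminal state, the table is either $1$, or $P_{x,n}(\Phi_Q\xi)$ with the only
point $x\in\I\cap Q$. For an initial state, \eqref{eq:chain} shows that
$Z_n=\langle T_{\st_n}\rangle_{S_U}$, where $S_U$ acts on the variables of the
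global ports. It remains to connect the tables.

\begin{lemma}\label{lem:rec}
Let $\st$ be non-terminal. For each pair in \eqref{eq:split}, there are complex
matrices $E$ and $S$, computable in $M^{O(1)}$ operations, such that
\begin{equation}\label{eq:rec}
T_\st(\xi)=\sum_{(\st',\st'')}
\Big[e^{\Delta_S}\big(T_{\st'}(\xi')\,T_{\st''}(\xi'')\big)\Big]_{(\xi',\xi'')=E\xi}.
\end{equation}
\end{lemma}
\begin{proof}
Let $Q',Q''$ be the boxes of a pair and $\Phi=[\Phi_{Q'},\Phi_{Q''}]$. We claim that,
on the points covered by the retained cubes of $Q'$ and $Q''$,
\begin{equation}\label{eq:ES}
\Phi_Q=\Phi E,\qquad G_Q=G_{Q'}+G_{Q''}+\Phi S\Phi^\T.
\end{equation}

A retained cube of $Q'$ lies in a unique Whitney cube of $Q$. If the latter is
retained, the transfer matrices express its ports. Otherwise, only global ports of
$Q$ are non-zero there. The global ports of $Q$ restrict to those of $Q'$ if
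$|Q'|>H$. If $|Q'|\le H$, each retained cube of $Q'$ lies in a cluster of level
$\ell_0$, so they are combinations of ports of order zero. The same holds for $Q''$.
This gives $E$.

Next, let $\tau,\sigma$ be retained cubes of $Q'$ or $Q''$, and let the block
$\tau_1\times\sigma_1$ contribute to $G_Q-G_{Q'}-G_{Q''}$ on $\tau\times\sigma$.
If both cubes belong to the same box, the size of the block exceeds the longest
side of that box. Hence $\tau\subset\tau_1$ and $\sigma\subset\sigma_1$. If they
belong to different boxes, then $\tau_1\subset\tau$ is impossible, as it would give
$\sigma_1\subset7\tau$, which is disjoint from $\sigma$. Likewise,
$\sigma_1\subset\sigma$ is impossible. So again $\tau\subset\tau_1$ and
$\sigma\subset\sigma_1$. There are at most $p+1$ such blocks per order, and the
transfer matrices express them by the ports of $\tau$ and $\sigma$. This gives $S$.

Now let $\mu=\mu'+\mu''$ as in \eqref{eq:split}. Since $P_{x,0}$ is a scalar, the
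term of $\mu$ in \eqref{eq:table} involves only the variables of the points of
$\mu$. These points are covered by retained cubes, because $\mu'$ and $\mu''$ are
good. Therefore, \eqref{eq:ES} applies. The operators $\Delta_{G_{Q'}}$ and
$\Delta_{G_{Q''}}$ act on separate factors, and \eqref{eq:chain} takes care of
$\Phi S\Phi^\T$. Summation over $\mu'$, $\mu''$ and all pairs yields \eqref{eq:rec}.
\end{proof}

The algorithm evaluates \eqref{eq:rec} recursively and stores each table once it is
known. Under the following condition, most tables coincide.

\begin{definition}\label{def:hom}
A translation $v$ is \emph{admissible} for a set if, for each $i$, either $v_i=0$ or
the projections of the set and of its translate onto the $i$-th axis lie in one
interval $(kH,(k+1)H)$, $k\in\mathbb Z$. The data of Definition~\ref{def:wick} are
\emph{piecewise homogeneous} if
\begin{enumerate}
\item the cluster bases of each order and level are translates of the same
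functions,
\item $P_{x+v,n}$ and $P_{x,n}$ have the same coefficients whenever $x,x+v\in\I$ and
$v$ is admissible for $\{x\}$,
\item $S^{(t)}_{\tau+v,\sigma+v}=S^{(t)}_{\tau\sigma}$ whenever
$v\in2|\tau|\mathbb Z^d$ is admissible for the closure of $7\tau$.
\end{enumerate}
\end{definition}

\section{Approximation schemes for the lognormal problem}\label{sec:approx}
In this section, Assumption~\ref{ass:field} holds and $r\in\mathbb N$ is fixed.
Constants may depend on these data. We aim at an error $\lesssim e^{-\lambda}$, where
$\lambda$ is a sufficiently large integer, and $o(1)$ refers to $\lambda\to\infty$.
We choose
\begin{gather*}
p=\lceil3\lambda/\alpha\rceil,\qquad
\ell_0=\lceil(4/\alpha)\log_2\lambda\rceil,\qquad \delta=\ell_0^{-2},\\
m=\lambda\ell_0^5,\qquad M=\lambda\ell_0^7,\qquad
n_0=\big\lceil M^{d/(d+2\alpha)}\ell_0^6\big\rceil .
\end{gather*}

\subsection{Discretization}
Let $\mathcal V_\ell\subset H_0^1(\Omega)$ be the multilinear finite element space on
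the dyadic grid of level $\ell$, with hat functions $\varphi_{\ell,x}$. Let $q_h$ be
the Galerkin approximation of $q$ in $\mathcal V_p$, with the coefficient $e^{g(x)}$
on the cell $x+[0,h)^d$. The load vectors are $\mathbf f$ and $\mathbf f^\star$.
Estimates like the following one are well known, cf.\ \cite{CST}.

\begin{lemma}\label{lem:fem}
It holds $|\E[q^r]-\E[q_h^r]|\lesssim h^{\alpha/2}\le e^{-\lambda}$.
\end{lemma}
\begin{proof}
Let $\Theta$ denote polynomials in $e^{\|g\|_\infty}$ and $\|g\|_{C^{\alpha/2}}$. They
have finite moments. Extend $u$ and $f$ by odd and $e^g$ by even reflection to the
torus $\mathbb R^d/2\mathbb Z^d$. Subtracting the equations for $u$ and $u(\cdot+v)$
gives $\|\nabla u(\cdot+v)-\nabla u\|_{L^2}\le\Theta|v|^{\alpha/2}$. Mollify $u$ at scale
$h$ with a radial kernel. The result vanishes on $\partial\Omega$, differs from $u$ by
$\Theta h^{\alpha/2}$ in $H^1$, and has $H^2$-norm at most $\Theta h^{\alpha/2-1}$. Its
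nodal interpolant thus approximates $u$ up to $\Theta h^{\alpha/2}$. The coefficient is
perturbed by at most $\Theta h^{\alpha/2}$, so Strang's lemma yields
$|q-q_h|\le\Theta h^{\alpha/2}$. Since $|q|,|q_h|\le\Theta$, the claim follows.
\end{proof}

\subsection{Reference coefficients}
Let $\mathcal J$ be the set of all $j=(\ell,x,i,i')$ with $\ell\le\ell_0$, a node $x$ of
level $\ell$, and directions $i\le i'$, such that the forward second difference
\[
y_j=g(x+2^{-\ell}e_i+2^{-\ell}e_{i'})-g(x+2^{-\ell}e_i)-g(x+2^{-\ell}e_{i'})+g(x)
\]
uses only points of $\overline\Omega$. We call $x$ the base point of $j$. Note that
$\#\mathcal J\le\lambda^{C}$. Define the event
\[
\mathcal G=\big\{\|g\|_{C^{\alpha/2}(\overline\Omega)}\le\lambda,\quad
\#\{j:|y_j|>\delta/2\}\le n_0\big\}.
\]
On $\mathcal G$, the oscillation of $g$ on sets of diameter $O(H)$ is $O(1/\lambda)$.

\begin{lemma}\label{lem:event}
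It holds $\mathbb P(\mathcal G^c)\le e^{-M}$.
\end{lemma}
\begin{proof}
The first condition fails with probability $\lesssim e^{-c\lambda^2}$. Fix
$\ell,i,i'$ and real numbers $c_x$, and let
$\hat c(\omega)=\sum_xc_xe^{i2^\ell x\cdot\omega}$. By \eqref{eq:cov},
\[
\operatorname{Var}\Big(\sum_xc_xy_{(\ell,x,i,i')}\Big)
\lesssim2^{-2\alpha\ell}\int_{\mathbb R^d}|\hat c(\omega)|^2
\frac{\min\{1,|\omega|^4\}}{|\omega|^{d+2\alpha}}\,d\omega
\lesssim2^{-2\alpha\ell}\sum_xc_x^2.
\]
The last step holds because $d+2\alpha\le4$, so that the $2\pi$-periodization of the
fraction is bounded.

If $n$ of these differences exceed $\delta/2$ in modulus, one of at most
$\lambda^{Cn}$ signed sums of $n$ differences exceeds $n\delta/2$. This has probability
at most $\lambda^{Cn}\exp(-cn\delta^22^{2\alpha\ell})$. For
$2^\ell\ge M^{1/(d+2\alpha)}$ and $n=\lceil C'M^{d/(d+2\alpha)}\ell_0^4\rceil$ with $C'$
large, it is at most $e^{-2M}$. The remaining levels contain only
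$\lesssim M^{d/(d+2\alpha)}$ indices. Summation over $\ell,i,i'$ completes the proof.
\end{proof}

For $\mathcal S\subset\mathcal J$, let $R(\mathcal S)$ consist of the corners of $\Omega$
and, for each $(\ell,x,i,i')\in\mathcal S$, of the nodes of level $\ell$ within distance
$2^{-\ell}$ of $x$. A \emph{profile} $\pi=(\mathcal S,\nu)$ consists of a set with
$\#\mathcal S\le n_0$ and of integers $|\nu_x|\le\lambda$ for $x\in R(\mathcal S)$. It is
\emph{compatible} with $g$ if $|y_j|\le\delta$ for all $j\notin\mathcal S$ and
$|g(x)-\nu_x|\le1$ for all $x\in R(\mathcal S)$.

A profile defines values at the nodes of the levels $0,\dots,\ell_0$ in turn. A new node
$x$ gets the value $\nu_x$ if $x\in R(\mathcal S)$, and the multilinear interpolant of the
previous level otherwise. On each cell of level $\ell_0$, let $\log a_0$ be the value at
the lower left corner. Thus $|\log a_0|\le\lambda$.

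Let $x$ be a new node of level $\ell$, and let $\Pi_\ell$ denote multilinear
interpolation. Then $\Pi_{\ell-1}g(x)$ arises from $g$ by averaging over two neighbours in
at most $d$ directions. By telescoping, $(g-\Pi_{\ell-1}g)(x)$ is a sum of at most $d$
averages of values $-y_j/2$ of level $\ell$. Their stencils lie in the face or cell of
level $\ell-1$ with center $x$. Hence,
\begin{equation}\label{eq:surplus}
|(g-\Pi_{\ell-1}g)(x)|\le d\delta/2
\end{equation}
for a compatible profile, unless one of these $j$ is in $\mathcal S$, in which case
$x\in R(\mathcal S)$. So the nodal error is at most $1+d\ell_0\delta/2\le2$. On
$\mathcal G$, every compatible profile therefore satisfies
\begin{equation}\label{eq:close}
|g-\log a_0|\le3\quad\text{on }\Omega.
\end{equation}

We select the profiles by smooth weights. Let $\chi,\vartheta,\eta$ be
$12\lambda$-periodic functions with the following properties on $[-6\lambda,6\lambda]$.
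The function $\chi$ takes values in $[0,1]$, vanishes for $|y|\le\delta/2$, and equals one
for $|y|\ge\delta$. The function $\vartheta\ge0$ is a bump supported in $[-1,1]$ whose
integer translates sum to one. The function $\eta$ is supported in $[-4,4]$ and equals
$e^y$ for $|y|\le3$. Building them from $e^{-1/y}$, we may assume that their $k$-th
derivatives are bounded by $C(C/\delta)^k(k!)^2$. Set
\[
W_\pi=\prod_{x\in R(\mathcal S)}\vartheta(g(x)-\nu_x)
\sum_{\substack{\mathcal S\subset\mathcal S'\subset\mathcal J\\ \#\mathcal S'\le n_0}}
(-1)^{\#(\mathcal S'\setminus\mathcal S)}\prod_{j\in\mathcal S'}\chi(y_j).
\]
On $\mathcal G$, all products over more than $n_0$ indices vanish. The sum thus equals
$\prod_{j\in\mathcal S}\chi(y_j)\prod_{j\notin\mathcal S}(1-\chi(y_j))$. Consequently, on
$\mathcal G$,
\begin{equation}\label{eq:pou}
W_\pi\ge0,\qquad\sum_\pi W_\pi=1,\qquad
W_\pi>0\ \Longrightarrow\ \pi\text{ is compatible with }g.
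\end{equation}

\subsection{A preconditioner for each profile}
Let $K$ be an integer which depends only on $d$ and is fixed in the next proof. Let
$\mathcal C(\mathcal S)$ consist of the dyadic cubes in $[0,1)^d$ of level at most $5$,
and of those cubes $\tau$ in $[0,1)^d$ for which the closure of $(2K+45)\tau$ contains
the base point of some $j\in\mathcal S$ whose level is at least that of $\tau$. Then
$\#\mathcal C(\mathcal S)\lesssim\ell_0n_0$. We introduce the local length scale
\[
\varrho(x)=\sup\big\{\varrho\le1/2:\ \operatorname{osc}_{B(x,\varrho)\cap\overline\Omega}g\le1\big\}.
\]
It is $1$-Lipschitz, and $\varrho\ge10H$ on $\mathcal G$.

\begin{lemma}\label{lem:hardy}
Let $\mathcal G$ hold and let $(\mathcal S,\nu)$ be compatible. If $w\in H^1_0(\Omega)$
has mean zero on all cubes in $\mathcal C(\mathcal S)$, then
\[
\int_\Omega e^g\varrho^{-2}w^2\lesssim\int_\Omega e^g|\nabla w|^2.
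\]
\end{lemma}
\begin{proof}
Partition $[0,1)^d$ into the maximal dyadic cubes $\tau$ with
$4|\tau|\le\inf_\tau\varrho$. Then $4|\tau|\le\varrho\le10|\tau|$ on $\tau$, so their
levels are at most $\ell_0$. If $\tau\in\mathcal C(\mathcal S)$, Poincar\'e's inequality
gives the estimate on $\tau$, since $g$ oscillates by at most one there.

Let $\tau\notin\mathcal C(\mathcal S)$, $s=|\tau|$, and let $D$ be the closure of
$(2K+45)\tau\cap\Omega$. All second differences in $D$ on the levels from that of $\tau$
to $\ell_0$ are at most $\delta$. On the first of these levels, the interpolant of $g$ is
therefore affine up to $O(K^2\delta)$. By \eqref{eq:surplus}, each further level adds
$O(\delta)$, and $g-\Pi_{\ell_0}g=O(1/\lambda)$. Thus, $g$ differs by $o(1)$ on $D$ from
an affine function, whose gradient we call $\zeta$.

For $x\in\tau$, we have $\varrho(x)<1/2$. Hence, the oscillation on
$B(x,\varrho(x))\cap\overline\Omega$ is exactly one. The sides of this rectangle are
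between $\varrho(x)$ and $2\varrho(x)$ long, which implies
$1/21\le s|\zeta|_1\le1/3$. In turn, this yields
\begin{equation}\label{eq:scale}
s\le\varrho\le22s\quad\text{on }(2K+1)\tau\cap\Omega.
\end{equation}
Let $v$ have the entries $v_i=Ks\operatorname{sign}\zeta_i$, so that
$\zeta\cdot v\ge K/21$. Extend $w$ by zero and write
$w(x)=w(x+v)-\int_0^1v\cdot\nabla w(x+tv)\,dt$. For $x\in\tau$ and $x+tv\in\Omega$, it
holds $e^{g(x)}\le2e^{-tK/21}e^{g(x+tv)}$. With \eqref{eq:scale}, we get
\[
\int_\tau\frac{e^gw^2}{\varrho^2}\le
Ce^{-K/21}\int_{(2K+1)\tau\cap\Omega}\frac{e^gw^2}{\varrho^2}
+CK^2\int_{(2K+1)\tau\cap\Omega}e^g|\nabla w|^2,
\]
where $C$ depends only on $d$. Again by \eqref{eq:scale}, each point lies in at most
$CK^d$ of these dilated cubes. We sum over $\tau$ and fix $K$ so large that the resulting
factor $C^2K^de^{-K/21}$ is at most $1/2$. The first term is then absorbed.
\end{proof}

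Let $A_0$ be the stiffness matrix of $a_0(v,w)=\int a_0\nabla v\cdot\nabla w$ on
$\mathcal V_p$. We identify functions with their coefficient vectors. Let
$\mathcal W\subset\mathcal V_{\ell_0}$ consist of the functions with mean zero on all cubes
in $\mathcal C(\mathcal S)$. Let the columns of $Y$ be a basis of the $a_0$-orthogonal
complement of $\mathcal W$ in $\mathcal V_{\ell_0}$. There are $\lesssim\ell_0n_0$ of them,
and they are found in $\lambda^{O(1)}$ operations. Set
\begin{equation}\label{eq:B}
B=\ell_0^{-2}\bigg(\sum_{\ell=1}^p\sum_x
\frac{\varphi_{\ell,x}\varphi_{\ell,x}^\T}{a_0(\varphi_{\ell,x},\varphi_{\ell,x})}
+Y(Y^\T A_0Y)^{-1}Y^\T\bigg).
\end{equation}

\begin{lemma}\label{lem:prec}
Let $\mathcal G$ hold, let $\pi$ be compatible, and let $A$ be the stiffness matrix which
defines $q_h$. Then the spectrum of $BA$ lies in $[\ell_0^{-4},1]$.
\end{lemma}
\begin{proof}
By \eqref{eq:close}, the weights $a_0$ and $e^g$ are equivalent, and so are $A_0$ and $A$.
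By the additive Schwarz identity, $\ell_0^{-2}w^\T B^{-1}w$ is the minimum of
\begin{equation}\label{eq:energy}
a_0(w_Y,w_Y)+\sum_{\ell,x}c_{\ell,x}^2\,a_0(\varphi_{\ell,x},\varphi_{\ell,x})
\end{equation}
over all decompositions $w=w_Y+\sum c_{\ell,x}\varphi_{\ell,x}$ with $w_Y$ in the range of
$Y$. We show that this minimum lies between $c\ell_0^{-1}a_0(w,w)$ and $C\ell_0a_0(w,w)$.
The spectrum then lies in $[c\ell_0^{-3},C\ell_0^{-1}]$, which proves the lemma.

A \emph{patch} is the union of the cells of level $\ell_0$ around a node. On a patch, $a_0$
is constant up to a bounded factor. We use the optimality of the BPX preconditioner, see
\cite{DK,Osw}. It states that, for $v\in\mathcal V_p$ supported in a patch,
$\|\nabla v\|_{L^2}^2$ is uniformly equivalent to the minimum of
$\sum c_{\ell,x}^2\|\nabla\varphi_{\ell,x}\|_{L^2}^2$ over the decompositions of $v$ into hat
functions of the levels $\ell\ge\ell_0$ supported in that patch.

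\emph{Lower bound.} Each hat function of level $\ell>\ell_0$ is supported in some patch. By
BPX and the finite overlap of the patches, the energy of the sum of all these levels is
$\lesssim$ \eqref{eq:energy}. The same holds for each single level $\ell\le\ell_0$ and for
$w_Y$. The Cauchy--Schwarz inequality for these $\ell_0+2$ parts gives the bound.

\emph{Upper bound, fine levels.} Let $w_H\in\mathcal V_{\ell_0}$ be the Cl\'ement
interpolant of $w$. Its local estimates give
$a_0(w_H,w_H)+H^{-2}\int a_0(w-w_H)^2\lesssim a_0(w,w)$. Multiply $w-w_H$ by the nodal
partition of unity of level $\ell_0$ and interpolate in $\mathcal V_p$. As in the analysis of
overlapping Schwarz methods, see \cite[Chapter~3]{TW}, the energies of the pieces sum to
$\lesssim a_0(w,w)$. By BPX, so does the cost \eqref{eq:energy} of their decompositions.
Splitting $w_H$ orthogonally into $w_Y$ and an element of $\mathcal W$, we are left with the
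case $w\in\mathcal W$.

\emph{Upper bound, coarse levels.} For $\ell<\ell_0$, let $w_\ell$ be the sum of
$\bar w_{\ell,x}\varphi_{\ell,x}$ over the interior nodes with
$\varrho(x)\ge8\cdot2^{-\ell}$. Here, $\bar w_{\ell,x}$ is the mean of $w$ on the support of
$\varphi_{\ell,x}$. We have $w_0=0$, and we set $w_{\ell_0}=w$. The function
$w_\ell-w_{\ell-1}\in\mathcal V_\ell$ is supported in
$D_\ell=\{\varrho\ge7\cdot2^{-\ell}\}$. Since $g$ oscillates by at most one on the support of
each of its hat functions, its cost in \eqref{eq:energy} is
$\lesssim4^\ell\int_{D_\ell}e^g(w_\ell-w_{\ell-1})^2$.

Let $\ell'\in\{\ell-1,\ell\}$, $\ell'<\ell_0$, and let $\tau$ be a cell of level $\ell'$ which
meets $D_\ell$. Then $g$ oscillates by at most one on $\tau^+=3\tau\cap\Omega$. If all
interior vertices of $\tau$ are used in $w_{\ell'}$, the Poincar\'e or Friedrichs inequality
gives $\|w-w_{\ell'}\|_{L^2(\tau)}\lesssim2^{-\ell}\|\nabla w\|_{L^2(\tau^+)}$. Otherwise,
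$\varrho\le10\cdot2^{-\ell'}$ on $\tau^+$, and
\[
\|w-w_{\ell'}\|_{L^2(\tau)}\lesssim\|w\|_{L^2(\tau^+)}\lesssim2^{-\ell}\|w/\varrho\|_{L^2(\tau^+)}.
\]
Hence, each level costs $\lesssim\int e^g(|\nabla w|^2+\varrho^{-2}w^2)$, which is
$\lesssim a_0(w,w)$ by Lemma~\ref{lem:hardy}. There are $\ell_0$ levels.
\end{proof}

\subsection{Reduction to Wick sums}
\begin{theorem}\label{thm:red}
Under Assumption~\ref{ass:field}, one can specify $\lambda^{O(n_0)}$ piecewise homogeneous
data sets as in Definition~\ref{def:wick}, with size parameter $M$ and
$\rho\lesssim\ell_0n_0$, whose Wick sums determine $\E[q^r]$ up to an error
$\lesssim e^{-\lambda}$. Apart from the Wick sums, this takes $\lambda^{O(n_0)}$ operations.
\end{theorem}
\begin{proof}
\emph{Step 1: a polynomial approximation.} For a profile $\pi$, let $A_\pi$ be the stiffness
matrix with the coefficient $a_0(x)\eta_x$ on the cell of $x$, where
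$\eta_x=\eta(g(x)-\log a_0(x))$. Let $\hat q_\pi$ be the series \eqref{eq:gen} for $A_\pi$
and \eqref{eq:B}. With $[\beta^j]$ denoting a Taylor coefficient, set
\[
F_\pi=\sum_{j=1}^m\binom mj[\beta^j]\,\hat q_\pi(\beta)^r,\qquad F=\sum_\pi W_\pi F_\pi.
\]
Then $F_\pi$ is the value at $t=1$ of the Taylor polynomial of degree $m$ of the $r$-th power of
\[
\hat q_\pi\Big(\frac t{1-t}\Big)=\sum_{n\ge1}t^n\,\mathbf f^{\star\T}(I-BA_\pi)^{n-1}B\mathbf f.
\]
If $\mathcal G$ holds and $\pi$ is compatible, then $A_\pi=A$ by \eqref{eq:close}. By
Lemma~\ref{lem:prec}, the $n$-th coefficient is then $\lesssim e^\lambda(1-\ell_0^{-4})^{n-1}$,
and the value of the series at $t=1$ is $q_h$. As $m=\lambda\ell_0^5$, it follows that
$|F_\pi-q_h^r|\le e^{-\lambda}$. By \eqref{eq:pou}, we have $|F-q_h^r|\le e^{-\lambda}$ on
$\mathcal G$.

\emph{Step 2: a bound for all profiles.} Factorize the element matrices to get
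$A_0=\Gamma^\T\Gamma$ and $A_\pi=\Gamma^\T D\Gamma$, where each row of $\Gamma$ belongs to one
cell and $D$ is diagonal with the entries $\eta_x$. The vectors
$\tilde{\mathbf f}=\Gamma A_0^{-1}\mathbf f$ and
$\tilde{\mathbf f}^\star=\Gamma A_0^{-1}\mathbf f^\star$ have norms $\lesssim e^{\lambda/2}$.
With $L=\Gamma B\Gamma^\T$, it holds
\[
\mathbf f^{\star\T}(BA_\pi)^nB\mathbf f=\tilde{\mathbf f}^{\star\T}L(DL)^n\tilde{\mathbf f}.
\]
Each level of \eqref{eq:B} contributes to $\ell_0^2L$ a sum of matrices $vv^\T$ with unit vectors
$v$, at most $2^d$ of which overlap. The last term contributes an orthogonal projection of rank
$\lesssim\ell_0n_0$. Hence, the matrix of the moduli of the entries of $L$ has spectral norm
$\lesssim p+(\ell_0n_0)^{1/2}\lesssim\lambda$.

There are $\lambda^{O(n_0)}$ pairs $(\pi,\mathcal S')$. Thus, $F$ is a polynomial of degree
$O(m)$ in values of $\chi,\vartheta,\eta$, and the moduli of its coefficients sum to at most
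$\lambda^{O(m)}=e^{o(M)}$. In particular, $|F|\le e^{o(M)}$ for every $g$.
Lemmata~\ref{lem:fem} and~\ref{lem:event} now give $|\E[q^r]-\E F|\lesssim e^{-\lambda}$.

\emph{Step 3: Fourier expansion.} By the derivative bounds, the trigonometric interpolants of
$\chi,\vartheta,\eta$ of a degree $\lambda^{O(1)}$ have errors at most $e^{-\lambda^2}$. We
replace the three functions by these interpolants, which changes $F$ by at most $e^{-\lambda}$.
Multiplying out, we obtain
\[
\tilde F=\sum_\omega c_\omega e^{i\sum_x\omega_xg(x)},\qquad
\sum_\omega|c_\omega|\le e^{o(M)},\qquad|\omega|_1\le\lambda^{O(1)},
\]
with real $\omega$, and $\E\tilde F=\sum_\omega c_\omega e^{-\omega^\T\mathbf C\omega/2}$. This
expansion serves only the analysis.

\emph{Step 4: expansion of the covariance.} Let
\[
\mathbf C(z)=\mathbf C_{t_0}+\sum_{t\ge1}z^{2t}(\mathbf C_{t_0+t}-\mathbf C_{t_0+t-1}),
\]
so that $\mathbf C(1)=\mathbf C$. By \eqref{eq:interp}, we can choose $t_0\lesssim\log\lambda$ such
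that $|\omega^\T(\mathbf C(z)-\mathbf C)\omega|\le1$ for $|z|\le2^{1/4}$ and all occurring $\omega$.
Since $\mathbf C$ is positive semidefinite, the function
$\exp(-z_1^2\omega^\T\mathbf C(z)\omega/2)$ is then bounded by $2$ at $z_1=1$. It is bounded by
$\exp(\lambda^{O(1)})$ for $|z_1|\le2$. Truncating its series in $z_1$ at a suitable degree
$n_1=\lambda^{O(1)}$ therefore changes its value at $z_1=1$ by at most $e^{-M}$. By Cauchy's
estimate, a subsequent truncation in $z$ at degree $M$ changes the value at $z=1$ by
$\lesssim2^{-M/4}$. Both errors remain below $e^{-\lambda}$ after multiplication by
$\sum|c_\omega|$. It thus suffices to compute
\begin{equation}\label{eq:target}
\sum_\omega c_\omega\exp\big(-z_1^2\omega^\T\mathbf C(z)\omega/2\big)
\quad\text{modulo }z^{M+1}\text{ and }z_1^{n_1+1}.
\end{equation}

\emph{Step 5: the data.} Multiply out only the weights $W_\pi$. This writes $\tilde F$ as a linear
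combination of $\lambda^{O(n_0)}$ terms
\begin{equation}\label{eq:term}
\exp\Big(i\sum_{x\in\mathcal N}\omega_xg(x)\Big)\,[\beta^j]\,\hat q_\pi(\beta)^r,\qquad j\le m,
\end{equation}
where $\mathcal N\subset\I$ consists of $O(n_0)$ nodes of level $\ell_0$. Fix such a term and let
\[
\K=\mathbb C[z,z_1,y]/(z^{M+1},z_1^{n_1+1},y^{2r+1}).
\]
A point $x$ carries an even variable $\mathsf g_x$ and the values of $b,\bar b,\psi,\bar\psi$ at the
$2^d$ corners of its cell. Let $X_x$ be the contribution of this cell to the polynomial $X$ of
Lemma~\ref{lem:susy} for $A_\pi$, with $g(x)$ replaced by $z_1\mathsf g_x$. If the cell lies outside
$\Omega$, then $X_x=0$. Set
\[
P_{x,n}=\frac{X_x^n}{n!}\quad(x\notin\mathcal N),\qquad
P_{x,0}=0,\quad P_{x,n+1}=e^{iz_1\omega_x\mathsf g_x}\frac{X_x^n}{n!}\quad(x\in\mathcal N).
\]
These are polynomials of degree $\lambda^{O(1)}$, since $z_1$ is nilpotent. Let $G$ couple the
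variables $\mathsf g_x$ by $\mathbf C(z)/2$. Let it couple $b$ with $\bar b$, and $\psi$ with
$\bar\psi$, by the entries of $B$ for the respective corners. By \eqref{eq:chain}, copies of the same
nodal value may be identified. Lemma~\ref{lem:susy} then shows that the contribution of
\eqref{eq:term} to \eqref{eq:target} is $r!$ times the coefficient of $y^{2r}$ in $Z_n$, where
$n=j+r+\#\mathcal N\le M$.

It remains to check the format. The first sum in \eqref{eq:B} is an $\mathcal H^2$-matrix whose cluster
bases are the multilinear polynomials, and we add it to $G^{(0)}$. The columns of $Y$ are multilinear on
the cubes of level $\ell_0$, and four copies of them form $U$. The terms of $\mathbf C(z)$ have ranks
$\lesssim(t+\log\lambda)^d$. Finally, $\kappa(x-y)$ is translation invariant, the functions
$a_0,f,f^\star$ are constant on the cells of level $\ell_0$, and $\mathcal N$ and $\partial\Omega$ lie
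on the grid of that level. Hence, the data are piecewise homogeneous.
\end{proof}

\section{Cost of the algorithm}\label{sec:cost}
We return to the general setting of Section~\ref{sec:prod}. We first count the states and then the
monomials in a table. Constants depend on $d$, on $c$, and on the number of components.

\begin{lemma}\label{lem:states}
Each state has at most $\exp(O(J^{2d+1}))$ pairs in \eqref{eq:split}, and there are at most
$N\exp(O(J^{2d+1}))$ states. For piecewise homogeneous data, only $\exp(O(J^{2d+1}))$ tables have to be
computed.
\end{lemma}
\begin{proof}
The marks created in the splitting of a box $\hat Q$ are multiples of $|I_J|/2$, which is a power of two
greater than $4^{-J}|\hat Q|/24$. Hence, all endpoints and marks of a state with box $Q$ are multiples of
the least power of two which is at least $4^{-J}|Q|/24$.

Fix a direction. Each cut in this direction shortens the side by a factor of at least $3/2$. So only $O(J)$
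ancestors $\hat Q$ with $|\hat Q|\le24\cdot4^J|Q|$ were cut in this direction, and each created $O(J)$
marks. The marks of all other ancestors are multiples of a power of two greater than $|Q|$, and at most one
of them lies inside the side of $Q$. There are thus $O(J^2)$ marks per side, among $O(4^J)$ positions, and
$O(J^{2d})$ cells. Each cell carries a number at most $M<2^J$. This bounds the number of states per box, and
likewise the number of pairs, by $\exp(O(J^{2d+1}))$.

Since $h/3\le|Q|\le3$, there are $O(p)$ dyadic ranges for $|Q|$. In each range, a given point lies in
$2^{O(J)}$ boxes. States without points of $\I$ have the table $1$ and arise by splitting one of the others.
As $p\le M^c$, the second assertion follows.

Now let the data be piecewise homogeneous, and let $Q$ meet $\I$. Let $s$ be the least power of two with
$s\ge3|Q|$, so that $s\ge h$. Let $v\in s\mathbb Z^d$, $v\ne0$, be admissible for the closed
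$4|Q|$-neighbourhood of $Q$. Then $Q$ has no global ports. Translation by $v$ preserves $\I\cap Q$, the
Whitney cubes, the ports, the polynomials $P_{x,n}$ and all blocks in $G_Q$. By \eqref{eq:table}, a state and
its translate have the same table, up to the names of the variables.

In each direction, the side of $Q$ is either within $4|Q|$ of $H\mathbb Z$, or only its position modulo $s$
and the surrounding interval of length $H$ matter. Both cases leave $2^{O(J)}/H$ possibilities per range of
$|Q|$. As $1/H\le M^c$, it suffices to compute one table for each of $\exp(O(J^{2d+1}))$ classes.
\end{proof}

\begin{lemma}\label{lem:light}
Every monomial in a table has degree $M^{O(1)}$ and contains at most $C(M^\theta+\rho)$ distinct variables,
with $\theta$ from \eqref{eq:gamma}.
\end{lemma}
\begin{proof}
The degree is at most $M^{c+1}$. For the second claim, we may assume that $M$ is large. Let
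$t_*=M^{1-\theta}$, and choose $j\le J$ with $t_*^{d+2}\le2^j<2t_*^{d+2}$. Consider a monomial in the term of
a configuration $\mu$ in \eqref{eq:table}.

At most $\rho$ of its variables belong to global ports. A variable of order $t$ comes with the factor $z^t$.
Since $z^{M+1}=0$, at most $M/t_*$ variables have an order greater than $t_*$. The remaining ones belong to
Whitney cubes which contain a point of $\mu$, and each cube has $O(t_*^{d+1})$ ports of order at most $t_*$.
There are at most $(384\cdot4^j)^d$ Whitney cubes of side at least $4^{-j}|Q|/384$. By \eqref{eq:whitney}, at
most $2d\,2^{-j}M$ smaller ones contain a point of $\mu$. The number of remaining variables is therefore
\[
\lesssim\big(t_*^{2d(d+2)}+Mt_*^{-d-2}\big)\,t_*^{d+1}=2M/t_*=2M^\theta,
\]
where we used $t_*^{(2d+1)(d+2)}=M$.
\end{proof}

\begin{theorem}\label{thm:wick}
In any fixed dimension, the Wick sums of Definition~\ref{def:wick} can be computed exactly with
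\[
N\exp\big(C(M^\theta+\rho)\log M\big)
\]
operations. For piecewise homogeneous data, the factor $N$ can be omitted.
\end{theorem}
\begin{proof}
Call a monomial \emph{light} if it obeys the bounds of Lemma~\ref{lem:light}. A box has $M^{O(1)}$ ports, so
there are at most $\mathcal L=\exp(O((M^\theta+\rho)\log M))$ light monomials. Divisors of light monomials are
light. Hence, the other monomials span an ideal, modulo which a product costs $\mathcal L^{O(1)}$ operations.

In \eqref{eq:rec}, the product of the two tables is a combination of products of a light monomial in $\xi'$
and one in $\xi''$. The span of these products is invariant under $\Delta_S$, and $\Delta_S$ lowers the degree.
So $e^{\Delta_S}$ is applied with $\mathcal L^{O(1)}$ operations. We carry out the substitution
$(\xi',\xi'')=E\xi$ modulo the ideal, at the same cost. By Lemma~\ref{lem:light}, this loses no term of
$T_\st$. The terminal tables and the values $\langle T_{\st_n}\rangle_{S_U}$ are computed in the same way.
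Lemma~\ref{lem:states} completes the proof, since $J^{2d+1}\lesssim M^\theta$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:field} hold, let $r\in\mathbb N$, and let $\gamma$ satisfy \eqref{eq:gamma}. There are a
constant $C$ and a deterministic algorithm which, given $0<\varepsilon<1/2$, computes $\E[q^r]$ for problem
\eqref{eq:pde} with an error of at most $\varepsilon$ in at most
\[
\exp\big(C\log(1/\varepsilon)^\gamma\big)
\]
operations. In particular, one can take $\gamma<1$. The constant $C$ depends on $\kappa,f,f^\star,r$ and $\gamma$.
\end{theorem}
\begin{proof}
Choose $\lambda=\lceil\log(1/\varepsilon)\rceil+C_0$, with $C_0$ so large that Theorem~\ref{thm:red} applies and
its error is at most $\varepsilon$. By Theorem~\ref{thm:wick}, the total cost is at most
\[
\lambda^{O(n_0)}\exp\big(O((M^\theta+\ell_0n_0)\log M)\big).
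\]
Up to powers of $\log\lambda$, we have $M\sim\lambda$ and $n_0\sim\lambda^{d/(d+2\alpha)}$. Since the inequality
in \eqref{eq:gamma} is strict, the exponent is $O(\lambda^\gamma)$.
\end{proof}

\section{Example with Mat\'ern kernels}\label{sec:ex}
The Mat\'ern covariance with smoothness $\nu>0$ and correlation length $l>0$ is a multiple of
$(|x|_2/l)^\nu K_\nu(|x|_2/l)$. Its spectral density is a multiple of $(l^{-2}+|\omega|_2^2)^{-\nu-d/2}$. Thus, the
second bound in \eqref{eq:cov} holds with $\alpha=\min\{\nu,1/2\}$.

The function $t^\nu K_\nu(t)$ is holomorphic and bounded for $|\arg t|<\pi/4$. If $x'$ ranges over a complex
polydisc around $x\neq0$ whose radius is a small multiple of $|x|$, then $(x'\cdot x')^{1/2}$ stays in this sector.
Cauchy's estimate yields the first bound in \eqref{eq:cov}.

Hence, Theorem~\ref{thm:main} applies to every Mat\'ern field in dimension $d\le3$. For the exponential kernel
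$\exp(-|x|_2/l)$, which is the case $\nu=1/2$, any $\gamma>19/20$ is admissible for $d=2$, and any $\gamma>34/35$ for
$d=3$. We report no computations, since the bound is of no use at practical accuracies.

\section{Conclusion}\label{sec:con}
The expectation of a long product of $\mathcal H^2$-matrices and local Gaussian factors can be computed in time
subexponential in the number of factors. For the lognormal diffusion problem under Assumption~\ref{ass:field}, this
yields all fixed moments of the output at the cost $\varepsilon^{-o(1)}$. The algebraic rates of sampling and of sparse
polynomial methods are therefore not inherent in the problem, however rough the field is.

The result has clear limits. It counts operations in exact arithmetic, and the algorithm relies on heavy cancellation,
so nothing is claimed about its stability. The cube, the dyadic data and the stationarity of the field are used to share
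tables between boxes. The restriction $d\le3$ is needed in Lemma~\ref{lem:event}. We do not know the best exponent
$\gamma$, nor whether a variant of the method is competitive at moderate accuracies.

\end{document}
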